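# On the Cost of the Third Truth Value for Impure Simplicial Complexes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Ditmarsch, Kuznets, and Randrianomentsoa translate a three-valued epistemic semantics for impure simplicial complexes into a two-valued one. They also show that their three-valued semantics is stable: it is monotone along faces, indifferent to whether knowledge ranges over faces or facets, and classical on pure complexes. We ask which other semantics are stable, and what it costs to translate them. For at least three agents, we determine all stable semantics that keep the interpretation of atoms and are given by truth tables, with one table for all modalities. Translating a formula with $m$ occurrences of modalities then requires, in the worst case, exactly
$$m,\qquad 2m,\qquad m(m+3)/2,\qquad \mathrm{Fib}_{m+4}-3,\qquad\text{or}\qquad 2^{m+1}-2$$
occurrences, and the tables show which case applies. Here $\mathrm{Fib}_n$ is the $n$th Fibonacci number, and the two-valued language has atoms for being alive and all Boolean connectives. The original semantics has the quadratic cost, so its known translation has optimal worst-case length up to a constant factor. Replacing its weak Kleene conjunction by any other stable one makes the cost exponential.

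## 1 Introduction

In a simplicial model of a distributed system, vertices are local states of agents and facets are global states. An agent without a vertex in a facet has crashed there. A three-valued semantics leaves statements about such an agent undefined. By [8], whatever can be said in this way can also be said with two truth values, by writing out the conditions under which subformulas are defined. This leaves open how much writing the third value saves.

*We compute this saving exactly, counted in modalities and for at least three agents. We do so for the semantics of [8] and for every truth-table variant that shares its stability properties.*

**Survey of the literature.** Epistemic logic was interpreted on pure complexes in [12]. For impure complexes there is a two-valued semantics [13] and a three-valued one [7]. The latter was axiomatized in [18], and its bisimulations were studied in [4]. Its modalities disregard undefined instances, much like Belnap's restricted quantifiers [2]. Its translation into two-valued semantics is due to [8]. Languages that make the existence of agents explicit are proposed in [11, 19].

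Lower bounds on the size of modal formulas are usually proved by asking what it takes to separate two sets of pointed models [1, 6, 10, 14], and we follow this approach. The closest work is by Berkholz, Kuske, and Schwarz [3]. They show that the finite complete Boolean bases for two-valued modal logic fall into two succinctness classes, because eliminating bi-implication can require exponentially many modalities. Pfau [17] extends this gap to further classes of frames. That gap disappears once the target language contains bi-implication, whereas our lower bounds hold with all Boolean connectives available. We know of no earlier lower bound for translating three-valued simplicial semantics into two-valued semantics.

**Informal examples.** Let the atom $c$ say that agent $c$ is alive. The three-valued formula $K_a\widehat K_b p_c$ is true exactly when the two-valued formula
$$\widehat K_a\widehat K_b c\ \wedge\ K_a(\widehat K_b c\to\widehat K_b p_c)$$
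holds. Two modalities have become five. One might hope to reuse the guard $\widehat K_b c$, perhaps by means of bi-implication, or by exploiting the symmetry of indistinguishability. We will see that four modalities do not suffice.

The semantics of [7, 8] rests on two design decisions. First, a conjunction of a false and an undefined formula is undefined, as in weak Kleene logic. One could make it false, as in strong Kleene logic, or let the order of the conjuncts decide, as McCarthy did [15, 16]. Second, $\widehat K_a p_b$ is undefined when $a$ is alive and knows that $b$ is dead. One could make it false or true instead. We call this value the *default*.

**Our results.** Assume at least three agents. For the connectives $\neg$ and $\wedge$, stability leaves only these two decisions open, which gives twelve truth-table semantics (Corollary 5). Their exact worst-case translation costs are as follows.

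| default | weak Kleene | strong Kleene | McCarthy (either order) |
|---|---|---|---|
| false | $m$ | $m$ | $m$ |
| true | $2m$ | $2^{m+1}-2$ | $2^{m+1}-2$ |
| undefined | $m(m+3)/2$ | $\mathrm{Fib}_{m+4}-3$ | $2^{m+1}-2$ |

Theorem 10 extends this table to stable semantics with arbitrary additional connectives, and no further cost functions arise. Unless the default is false, the cost is polynomial exactly when definability is independent of the valuation (Corollary 18).

**Overview.** Section 2 determines the stable semantics. Section 3 defines the cost and states the main theorem. Section 4 constructs the translations, and Section 5 proves them optimal. Section 6 discusses the results.

## 2 Stable three-valued semantics for impure complexes

Throughout, $A$ is a finite set of agents with $|A|\ge 3$. Each agent $a$ has a non-empty set $P_a$ of *local atoms* $p_a,\dots$, and these sets are pairwise disjoint. The name $a$ also serves as a *global atom*.

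**Definition 1 (Simplicial model).** A *simplicial model* $\mathcal C=(C,\chi,\ell)$ consists of:

- a non-empty family $C$ of non-empty finite sets of vertices, called *faces*, closed under non-empty subsets;
- a coloring $\chi$ of the vertices by agents that is injective on each face;
- a valuation with $\ell(v)\subseteq P_{\chi(v)}$ for each vertex $v$.

We put $\ell(X)=\bigcup_{v\in X}\ell(v)$. Maximal faces are *facets*. The model is *pure* if $\chi(X)=A$ for all facets $X$.

The truth values are $\mathsf t,\mathsf f,\mathsf u$. We write $x\sqsubseteq y$ if $x=\mathsf u$ or $x=y$. A table is *monotone* if it preserves $\sqsubseteq$.

**Definition 2 (Truth-table semantics).** A *semantics* $\mathfrak S$ consists of a set of connectives $g\colon\{\mathsf t,\mathsf f,\mathsf u\}^k\to\{\mathsf t,\mathsf f,\mathsf u\}$, including a unary $\neg$ and a binary $\wedge$, and a map $\mu$ from sets of truth values to truth values. Its formulas are
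$$\varphi::=a\mid p_a\mid g(\varphi,\dots,\varphi)\mid\widehat D_B\varphi\qquad(B\subseteq A).$$
We abbreviate $\widehat K_a=\widehat D_{\{a\}}$, $K_a=\neg\widehat K_a\neg$, and $\varphi\vee\psi=\neg(\neg\varphi\wedge\neg\psi)$. The *face value* $[\varphi]_X$ is defined as follows.

- $[a]_X=\mathsf u$ if $X$ is not a facet. Otherwise it is the truth value of $a\in\chi(X)$.
- $[p_a]_X=\mathsf u$ if $a\notin\chi(X)$. Otherwise it is the truth value of $p_a\in\ell(X)$.
- Connectives are evaluated by their tables.
- $[\widehat D_B\varphi]_X=\mu\{[\varphi]_Y\mid Y\in C,\ B\subseteq\chi(X\cap Y)\}$.

The *facet value* is defined in the same way, with $X$ and $Y$ ranging over facets only.

**Definition 3 (Stability).** A semantics is *stable* if, for all models and formulas:

- **(S1)** $X\subseteq Y$ implies $[\varphi]_X\sqsubseteq[\varphi]_Y$;
- **(S2)** face values and facet values agree on facets;
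- **(S3)** in pure models, facet values are never $\mathsf u$, the connectives $\neg,\wedge$ are classical, and $\widehat D_B\varphi$ is true in $X$ iff $\varphi$ is true in some facet $Y$ with $B\subseteq\chi(X\cap Y)$.

These properties are established for the original semantics in [8, Lemmas 6, 8, 9 and Corollary 20].

**Proposition 4.** *A semantics is stable iff both of the following hold.*

1. *Every connective is monotone and maps $\{\mathsf t,\mathsf f\}^k$ into $\{\mathsf t,\mathsf f\}$, in the classical way for $\neg$ and $\wedge$.*
2. *$\mu(\varnothing)=\mathsf u$; $\mu(S)=\mathsf t$ if $\mathsf t\in S$; and $\mu(S)=\mathsf f$ if $\mathsf f\in S$ and $\mathsf t\notin S$.*

*Proof.* ($\Rightarrow$) Fix distinct agents $a,b,c$. Applying the connectives to $p_a$ and $\neg p_a$ in a pure model gives the claim about $\{\mathsf t,\mathsf f\}$, by (S3).

Next take a single edge $Y$ colored $a,b$, and let $X$ consist of its $a$-vertex. Applying (S1) to $\neg p_b$, under both valuations of $p_b$, gives $\neg\mathsf u=\mathsf u$. Now make $p_a$ and $p_b$ true. The formulas $p_a,\neg p_a,p_b,\neg p_b,p_c$ realize on $(X,Y)$ all five pairs of values $x\sqsubseteq y$. By (S1), every connective is therefore monotone.

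For non-empty $S\subseteq\{\mathsf t,\mathsf f\}$, take a pure model whose facets share an $a$-vertex and give $p_b$ exactly the values in $S$. The facet value of $\widehat K_ap_b$ is $\mu(S)$, and its face value is $\mu(S\cup\{\mathsf u\})$. By (S2) and (S3), both are as claimed. Finally, in the single edge above, $\widehat K_bp_b$ and $\widehat K_b\neg p_b$ both have value $\mu(\varnothing)$ in $X$, and have values $\mathsf t$ and $\mathsf f$ in $Y$. Hence $\mu(\varnothing)=\mathsf u$.

($\Leftarrow$) Each property follows by induction on formulas. Only the modal cases of (S1) and (S2) need comment.

For (S1), if $B\not\subseteq\chi(X)$, then the value in $X$ is $\mathsf u$. Otherwise $X$ and $Y$ have the same $B$-colored vertices, so $\mu$ is applied to the same set.

For (S2), let $S$ and $S'$ be the sets of values collected from faces and from facets. The induction hypothesis gives $S'\subseteq S$. Every face lies in a facet, so $S\setminus\{\mathsf u\}\subseteq S'$ by (S1), and $S'$ is empty only if $S$ is. Thus $\mu(S)=\mu(S')$. ∎

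The only value of $\mu$ left open is the *default* $\delta=\mu(\{\mathsf u\})$. Condition 1 is Kleene's regularity [15], and the conjunctions it permits are familiar (cf. [9]).

**Corollary 5.** *There are exactly twelve stable semantics whose only connectives are $\neg$ and $\wedge$.*

*Proof.* Monotonicity forces $\neg\mathsf u$, $\mathsf t\wedge\mathsf u$, $\mathsf u\wedge\mathsf t$, and $\mathsf u\wedge\mathsf u$ to be $\mathsf u$. Each of $\mathsf f\wedge\mathsf u$ and $\mathsf u\wedge\mathsf f$ may be $\mathsf f$ or $\mathsf u$, and there are three defaults. ∎

Weak Kleene conjunction makes both free entries $\mathsf u$, strong Kleene conjunction makes both $\mathsf f$, and the other two choices are McCarthy's conjunction and its mirror image. The semantics of [8] is weak Kleene with $\delta=\mathsf u$.

From now on all semantics are stable, and formulas are evaluated on facets. Two properties of connectives will govern the cost.

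**Definition 6 (Blind and coherent connectives).** A connective is *blind* if whether its output is $\mathsf u$ depends only on which inputs are $\mathsf u$.

A connective has a *conflict* at an input if, for some $v\in\{\mathsf t,\mathsf f\}$, changing that input from $\mathsf u$ to $v$ changes the output from $\mathsf u$ to $\mathsf t$ under one setting of the other inputs, and from $\mathsf u$ to $\mathsf f$ under another. It is *coherent* if it has no conflicts.

A semantics is blind, respectively coherent, if all its connectives are.

**Example 7.** Negation is both blind and coherent. Of the four conjunctions, only the weak one is blind, since $\mathsf t\wedge\mathsf u=\mathsf u\wedge\mathsf t=\mathsf u$. Only the strong one is coherent: if $\mathsf u\wedge\mathsf f=\mathsf u$, then changing the first input to $\mathsf t$ gives a conflict, and symmetrically for $\mathsf f\wedge\mathsf u$. In particular, no semantics is both blind and coherent.

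## 3 Two-valued semantics and the cost of translation

Our target is the two-valued facet semantics of [8], extended by all Boolean connectives.

**Definition 8 (Target language).** *Target formulas* are built from the atoms $a$ and $p_a$, the modalities $\widehat D_B$, and a connective for every Boolean function of finite arity. Connectives are interpreted classically, and for a facet $X$:
$$\begin{array}{lcl}
\mathcal C,X\Vdash a&\text{iff}&a\in\chi(X);\\
\mathcal C,X\Vdash p_a&\text{iff}&p_a\in\ell(X);\\
\mathcal C,X\Vdash\widehat D_B\psi&\text{iff}&\mathcal C,Y\Vdash\psi\text{ for some facet }Y\text{ with }B\subseteq\chi(X\cap Y).
\end{array}$$

**Definition 9 (Cost).** Let $\|\varphi\|$ be the number of occurrences of modalities in $\varphi$. A *translation* of a three-valued formula $\varphi$ is a target formula that holds, in every model, in exactly the facets where $\varphi$ has value $\mathsf t$. The *cost* $\mathrm{cost}_{\mathfrak S}(m)$ is the least $n$ such that every $\varphi$ with $\|\varphi\|\le m$ has a translation $\psi$ with $\|\psi\|\le n$.

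A translation need not be obtained compositionally. We index the Fibonacci numbers by $\mathrm{Fib}_1=\mathrm{Fib}_2=1$.

**Theorem 10.** *Let $|A|\ge3$ and let $\mathfrak S$ be a stable semantics with default $\delta$. For every $m\geq 0$, the value of $\mathrm{cost}_{\mathfrak S}(m)$ is as follows.*

| | blind | coherent | neither |
|---|---|---|---|
| $\delta=\mathsf f$ | $m$ | $m$ | $m$ |
| $\delta=\mathsf t$ | $2m$ | $2^{m+1}-2$ | $2^{m+1}-2$ |
| $\delta=\mathsf u$ | $m(m+3)/2$ | $\mathrm{Fib}_{m+4}-3$ | $2^{m+1}-2$ |

*For each $\mathfrak S$, the lower bound is attained by formulas of length linear in $m$ that use three agents, one local atom per agent, no global atoms, and only individual knowledge. It holds even if translations need only be correct on finite models whose facets are edges.*

We prove the upper bounds in Section 4 and the lower bounds in Section 5.

## 4 Translating stable semantics into two-valued semantics

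**Proposition 11.** *The entries in Theorem 10 are upper bounds.*

*Proof.* By induction on $m=\|\varphi\|$, we construct target formulas $\varphi^{\mathsf t}$ and, where needed, $\varphi^{\mathsf f}$ and $\varphi^{\bowtie}$. They express that $\varphi$ is true, false, and defined, respectively.

Let $\eta_j=\widehat D_{B_j}\psi_j$ be the occurrences of modal subformulas of $\varphi$ that are not in the scope of another modality. Put $n_j=\|\eta_j\|$, so that $\sum_j n_j=m$. Then $\varphi$ is built by connectives from atoms and the $\eta_j$, each $\eta_j$ being used once. We use three observations.

- The three-valued value of an atom is determined by the two-valued atoms.
- The value of $\eta_j$ is determined by the global atoms, $\widehat D_{B_j}\psi_j^{\mathsf t}$, and either one of $\widehat D_{B_j}\psi_j^{\mathsf f}$ and $\widehat D_{B_j}\psi_j^{\bowtie}$.
- If $\delta\ne\mathsf t$, then $\eta_j$ is true iff $\widehat D_{B_j}\psi_j^{\mathsf t}$ holds. If $\delta\neq\mathsf u$, then $\eta_j$ is defined iff all agents in $B_j$ are alive.

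A property determined by some target formulas is expressed by a single connective applied to one copy of each. All our bounding functions are non-decreasing, convex, and zero at $0$, hence superadditive. We may therefore bound the contribution of each $\eta_j$ separately.

**Case of any stable semantics.** We bound both $\|\varphi^{\mathsf t}\|$ and $\|\varphi^{\mathsf f}\|$ by $2^{m+1}-2$. Using $\widehat D_{B_j}\psi_j^{\mathsf t}$ and $\widehat D_{B_j}\psi_j^{\mathsf f}$, the contribution of $\eta_j$ is at most $2(1+2^{n_j}-2)=2^{n_j+1}-2$.

**Case $\delta=\mathsf f$.** The global atoms and $\widehat D_{B_j}\psi_j^{\mathsf t}$ determine the value of $\eta_j$, which thus contributes at most $n_j$.

**Case blind, $\delta=\mathsf t$.** By blindness, definability of any formula is determined by the global atoms. So $\widehat D_{B_j}\psi_j^{\bowtie}$ needs one modality, and $\eta_j$ contributes at most $1+(1+2(n_j-1))=2n_j$.

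**Case blind, $\delta=\mathsf u$.** This is the construction of [8] with redundant guards omitted. The formula $\eta_j$ is defined iff $\widehat D_{B_j}\psi_j^{\bowtie}$ holds, so blindness gives $\|\varphi^{\bowtie}\|\le m$. If $\varphi$ is defined, then by monotonicity its value is unchanged when all undefined atoms and $\eta_j$ are treated as false. Hence its truth is determined by $\varphi^{\bowtie}$, the atoms, and the formulas $\widehat D_{B_j}\psi_j^{\mathsf t}$. This gives
$$\|\varphi^{\mathsf t}\|\le m+\sum_j\Big(1+\frac{(n_j-1)(n_j+2)}2\Big)=m+\sum_j\frac{n_j(n_j+1)}2\le\frac{m(m+3)}2 .$$

**Case coherent, $\delta=\mathsf u$.** Put $q_m=\mathrm{Fib}_{m+4}-3$ and $r_m=\mathrm{Fib}_{m+5}-5$. We show that $\|\varphi^{\mathsf t}\|$ and $\|\varphi^{\mathsf f}\|$ are each at most $q_m$, and that their sum is at most $r_m$.

Regard the values of the atoms and the $\eta_j$ as independent inputs. Suppose that changing $\eta_j$ from $\mathsf u$ to $\mathsf f$ changes the value of $\varphi$. Then every subformula on the path from $\eta_j$ to $\varphi$ changes its value, and by monotonicity the old value was $\mathsf u$. By coherence, each new value on the path is determined by the preceding one. So the new value of $\varphi$ is the same for all settings of the other inputs under which a change occurs.

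Consequently, at least one of the properties "$\varphi$ is true" and "$\varphi$ is false" is never affected by this change. For that property we need only $\widehat D_{B_j}\psi_j^{\mathsf t}$, which contributes at most $1+q_{n_j-1}\le q_{n_j}$. For the other we use both $\widehat D_{B_j}\psi_j^{\mathsf t}$ and $\widehat D_{B_j}\psi_j^{\mathsf f}$, which contribute at most $2+r_{n_j-1}=q_{n_j}$. The two contributions add up to at most $1+q_{n_j-1}+q_{n_j}=r_{n_j}$. ∎

## 5 Optimality of the translations

Fix $m\ge1$, as the case $m=0$ is trivial. All lower bounds are proved on one model. Choose distinct agents $a_0,a_1,a_2$ with local atoms $p_0,p_1,p_2$, and read these indices modulo $3$.

**Definition 12 (Tower).** The model $\mathcal C_m$ has disjoint levels of vertices
$$V_0=\{0,1\}\times\{\varnothing\},\qquad V_i=\{0,1\}\times\mathcal P(V_{i-1})\ \ (1\le i\le m),\qquad V_{m+1}=\{(0,V_m)\}.$$
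A vertex $x=(s,M)\in V_i$ has color $a_i$, *bit* $s$, and set of *children* $M$. We call $x$ a *parent* of each of its children. The atom $p_i$ is true at $x$ iff $s=1$, and the other atoms of $a_i$ are false. The facets are the edges joining a vertex to a child. For $y\in V_{i-1}$, we write $x+y=(s,M\cup\{y\})\in V_i$.

On $\mathcal C_m$, the target formula $\widehat D_\varnothing\theta$ is constant. For $|B|\ge2$, the formula $\widehat D_B\theta$ is equivalent to $\theta\wedge\bigwedge_{b\in B}b$. For $b\notin\{a_0,a_1,a_2\}$, the formula $\widehat K_b\theta$ is false. Thus we may assume, without adding modalities, that target formulas use only $\widehat K_{a_0},\widehat K_{a_1},\widehat K_{a_2}$.

**Definition 13 (Tests and separation).** An *$i$-test* is such a target formula of the form $\widehat K_{a_i}\theta$, considered on $V_i$. It is true at $x\in V_i$ iff $\theta$ holds in some edge through $x$.

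For a finite list $\Gamma$ of $i$-tests, $\|\Gamma\|$ is the total number of modalities in it. We write $x\equiv_\Gamma x'$ if $x,x'\in V_i$ have the same bit and agree on all tests in $\Gamma$. The list *separates* $S,S'\subseteq V_i$ if $x\not\equiv_\Gamma x'$ for all $x\in S$ and $x'\in S'$. We let $\kappa(S,S')$ be the infimum of $\|\Gamma\|$ over all separating lists, and omit braces around singletons.

Let $\alpha=\widehat K_{a_i}\theta$ be an $i$-test with $1\le i\le m$. Split the outermost occurrences of modal subformulas of $\theta$ into lists $\alpha^-,\alpha^0,\alpha^+$, according to whether their agent is $a_{i-1}$, $a_i$, or $a_{i+1}$. We regard them as tests of levels $i-1$, $i$, and $i+1$. Then
$$\|\alpha\|=1+\|\alpha^-\|+\|\alpha^0\|+\|\alpha^+\|.$$
Since $\widehat K_b\psi$ is false wherever $b$ is dead, we have the following for $x\in V_i$.

- **(Down)** The truth of $\theta$ in an edge from $x$ to a child $y$ depends only on the $\equiv_{\alpha^0}$-class of $x$ and the $\equiv_{\alpha^-}$-class of $y$.
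- **(Up)** The truth of $\theta$ in an edge from $x$ to a parent $z$ depends only on the $\equiv_{\alpha^0}$-class of $x$ and the $\equiv_{\alpha^+}$-class of $z$.

A formula can move up the tower as well as down. The next lemma controls upward moves, using the fact that any parent can be given one more child.

**Lemma 14.**

1. *Let $1\le i\le m$. For each $i$-test $\alpha$ there is a list $\alpha^*$ of $i$-tests with $1+\|\alpha^-\|+\|\alpha^*\|\le\|\alpha\|$ and the following property. If $x\equiv_{\alpha^*}x+y$, but $x$ and $x+y$ disagree on $\alpha$, then $\alpha$ is false at $x$ and true at $x+y$, and $\alpha^-$ separates $y$ from the children of $x$.*
2. *Let $1\le i\le m+1$. For each list $\Gamma$ of $i$-tests there is a list $\Gamma^\downarrow$ of $(i-1)$-tests with $\|\Gamma^\downarrow\|\le\|\Gamma\|$ such that $x\equiv_\Gamma x+y$ whenever $x\in V_i$ has a child $y_0\equiv_{\Gamma^\downarrow}y$.*

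*Proof.* We use induction on the number of modalities, for all levels at once, proving (1) before (2) at each stage.

(1) Let $\alpha^*$ consist of $\alpha^0$ and $(\alpha^+)^\downarrow$. The size bound is immediate. Put $x'=x+y$ and assume $x\equiv_{\alpha^*}x'$.

If $z$ is a parent of $x$, then $z+x'$ is a parent of $x'$, and $z\equiv_{\alpha^+}z+x'$ by (2). The same holds with $x$ and $x'$ exchanged. By (Up), $\theta$ holds in some edge from $x$ to a parent iff it holds in some edge from $x'$ to a parent. By (Down), $\theta$ has the same value in $\{x,y_0\}$ and $\{x',y_0\}$ for every child $y_0$ of $x$.

Hence $x$ and $x'$ can disagree on $\alpha$ only if $\theta$ holds in $\{x',y\}$ and in no edge through $x$. In that case (Down) gives $y\not\equiv_{\alpha^-}y_0$ for every child $y_0$ of $x$.

(2) If $i=m+1$, then $x+y=x$ and the empty list works. Otherwise let $\Gamma^\downarrow$ consist of $\alpha^-$ and $(\alpha^*)^\downarrow$ for all $\alpha$ in $\Gamma$. The size bound follows from (1). Suppose that $x$ has a child $y_0\equiv_{\Gamma^\downarrow}y$. For each $\alpha$ in $\Gamma$ we have $x\equiv_{\alpha^*}x+y$ by the induction hypothesis, and also $y_0\equiv_{\alpha^-}y$. By (1), $x$ and $x+y$ agree on $\alpha$. ∎

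We now add children twice in succession. The costs of noticing the two additions add up, because a test responsible for the first is already true before the second.

**Lemma 15 (Additivity).** *Let $1\le i\le m$, and let $M$, $\{y\}$, and $Z\ne\varnothing$ be pairwise disjoint subsets of $V_{i-1}$. Put*
$$d=1+\kappa(y,M),\qquad e=1+\kappa(Z,M\cup\{y\}).$$
*For a bit $s$, define the vertices $U^s=(s,M)$ and $F^s=U^s+y$, and the set $T^s=\{F^s+z\mid z\in Z\}$. Then*
$$\kappa(F^s,T^s)\ge e,\qquad\kappa(F^s,\{U^s\}\cup T^s)\ge d+e,\qquad\kappa(U^s,T^s)\ge\min(d,e).$$

*Proof.* We omit $s$. Put $w(\varnothing)=0$, and $w(Z')=1+\kappa(Z',M\cup\{y\})$ for non-empty $Z'\subseteq Z$. The function $w$ is monotone, and it is subadditive because lists can be concatenated.

For a list $\Gamma$ of $i$-tests, let $d_\Gamma=d$ if $U\not\equiv_\Gamma F$, and $d_\Gamma=0$ otherwise. Let $Z_\Gamma=\{z\in Z\mid F\not\equiv_\Gamma F+z\}$. We prove by induction on $\|\Gamma\|$ that
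$$\|\Gamma\|\ge d_\Gamma+w(Z_\Gamma).\tag{$*$}$$

For the empty list both sides are $0$, as all the vertices have the same bit. Otherwise pick $\alpha$ in $\Gamma$, and obtain $\Delta$ by replacing it with $\alpha^*$. Then $\|\Gamma\|\ge\|\Delta\|+1+\|\alpha^-\|$. Call a pair $(U,F)$ or $(F,F+z)$ *new* if $\Gamma$ separates it and $\Delta$ does not. Lemma 14(1) applies to every new pair and gives the following.

- If $(U,F)$ is new, then $\alpha$ is true at $F$, and $1+\|\alpha^-\|\ge d$.
- If some $(F,F+z)$ is new, then $\alpha$ is false at $F$. Moreover, $\alpha^-$ separates $Z_\Gamma\setminus Z_\Delta$ from $M\cup\{y\}$, so $1+\|\alpha^-\|\ge w(Z_\Gamma\setminus Z_\Delta)$.

These two cases exclude each other. Hence the right side of $(*)$ for $\Gamma$ exceeds that for $\Delta$ by at most $1+\|\alpha^-\|$, which proves $(*)$.

The first two inequalities follow at once. For the third, a list that separates $U$ from $T$ either separates $U$ from $F$, or else separates $F$ from all of $T$. ∎

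The hard formulas repeat a fixed propositional pattern. A *context* $h(\xi,p)$ is a term built by connectives of $\mathfrak S$ from exactly one occurrence of $\xi$ and any number of occurrences of $p$ and of the constant $\mathsf u$, such that $h(\mathsf u,\mathsf t)=h(\mathsf u,\mathsf f)=\mathsf u$. Monotonicity then gives $h(\mathsf u,\mathsf u)=\mathsf u$. For example, $\xi$ and $\neg\xi$ are contexts.

**Lemma 16.** *Let $p$ range over $\{\mathsf t,\mathsf f\}$.*

1. *A coherent semantics has a context $J$ with $J(\xi,p)=p$ if $\xi=p$, and $J(\xi,p)=\mathsf u$ otherwise.*
2. *A semantics that is neither blind nor coherent has a context $H$ with $H(\mathsf f,p)=p$ and $H(\mathsf t,p)=H(\mathsf u,p)=\mathsf u$.*

*Proof.* (1) By Example 7, the conjunction is strong Kleene. Take $J=(\xi\wedge(p\vee\mathsf u))\vee(p\wedge\mathsf u)$. This is Blamey's interjunction [5].

(2) All three constants are available, as $\mathsf u$, $p\wedge\neg p$, and $p\vee\neg p$. Some connective is not blind. So it has two input tuples with $\mathsf u$ in the same positions, exactly one of which gives output $\mathsf u$. By passing from one to the other one input at a time, we may assume that they differ in a single input. Fix the other inputs to constants, and negate the remaining input and the output as necessary. This gives a term $\sigma(\xi)$ with one occurrence of $\xi$ such that $\sigma(\mathsf f)=\mathsf f$ and $\sigma(\mathsf t)=\mathsf u$. By monotonicity, $\sigma(\mathsf u)=\mathsf u$.

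All nine functions $\{\mathsf t,\mathsf f\}\to\{\mathsf t,\mathsf f,\mathsf u\}$ of $p$ are now given by terms. They are the three constants, the terms $p,\sigma(p),\sigma(\neg p)$, and the negations of these three terms.

Some connective $g$ has a conflict, say at its first input, for a value $v$. Thus there are settings $\vec z_{\mathsf t},\vec z_{\mathsf f}$ of the other inputs with $g(\mathsf u,\vec z_p)=\mathsf u$ and $g(v,\vec z_p)=p$. Express each coordinate of $\vec z_p$ by a term in $p$. Take $H=g(\sigma(\xi),\vec z_p)$ if $v=\mathsf f$, and $H=g(\neg\sigma(\xi),\vec z_p)$ if $v=\mathsf t$. ∎

*Proof of Theorem 10.* By Proposition 11, only the lower bounds remain.

**The formulas.** Write the classical parity of $p_0,p_1,p_2$ using $\neg$ and $\wedge$. In each edge of $\mathcal C_m$ exactly one of these atoms is undefined, and the two ways of defining it give different parities. By monotonicity, this formula has value $\mathsf u$ in every edge. We use it for the constant $\mathsf u$ in contexts. Given a context $h$, put
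$$\varphi_0=p_0,\qquad\varphi_i=h(\widehat K_{a_i}\varphi_{i-1},\,p_i)\quad(1\le i\le m).$$
Then $\|\varphi_m\|=m$, and the length of $\varphi_m$ is linear in $m$.

The formula $\varphi_i$ has the same value in all edges through a vertex $x\in V_i$, which we call its value at $x$. In edges between $V_i$ and $V_{i+1}$, agent $a_{i-1}$ is dead, so $\varphi_{i-1}$ is undefined. Therefore, for $1\le i\le m$, the value of $\widehat K_{a_i}\varphi_{i-1}$ at $x\in V_i$ is:

- $\mathsf t$, if $\varphi_{i-1}$ is true at some child of $x$;
- $\mathsf f$, if it is true at no child and false at some child;
- $\delta$, otherwise.

**The vertices.** For $1\le i\le m+1$, we choose $M_i\subseteq V_{i-1}$, $y_i\in V_{i-1}$, and non-empty $Z_i\subseteq V_{i-1}$ such that

> $\varphi_{i-1}$ is undefined on $M_i$, false at $y_i$, and true on $Z_i$. $\qquad(\dagger)$

Put $d_i=1+\kappa(y_i,M_i)$ and $e_i=1+\kappa(Z_i,M_i\cup\{y_i\})$. Both are at least $1$. We start with $M_1=\varnothing$, $y_1=(0,\varnothing)$, and $Z_1=\{(1,\varnothing)\}$.

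Given the choice for $i\le m$, form $U^s,F^s,T^s$ as in Lemma 15. By $(\dagger)$, the formula $\widehat K_{a_i}\varphi_{i-1}$ has values $\delta,\mathsf f,\mathsf t$ there, respectively. Reading the bits $0,1$ as $\mathsf f,\mathsf t$, the values of $\varphi_i$ are thus $h(\delta,s)$, $h(\mathsf f,s)$, and $h(\mathsf t,s)$. It follows that each row of the next table preserves $(\dagger)$. In the last three rows $Z_i$ is always a singleton, so we treat $T^s$ as a vertex.

| case | $h$ | $M_{i+1}$ | $y_{i+1}$ | $Z_{i+1}$ |
|---|---|---|---|---|
| (a) $\delta=\mathsf f$ | $\xi$ | $\varnothing$ | $F^1$ | $T^1$ |
| (b) blind, $\delta=\mathsf t$ | $\xi$ | $\varnothing$ | $F^1$ | $\{U^1\}\cup T^1$ |
| (c) coherent, $\delta=\mathsf t$ | $J(\xi,p)$ | $\{U^0,F^1\}\cup T^0$ | $F^0$ | $\{U^1\}\cup T^1$ |
| (d) blind, $\delta=\mathsf u$ | $\neg\xi$ | $\{U^1\}$ | $T^1$ | $\{F^1\}$ |
| (e) coherent, $\delta=\mathsf u$ | $J(\neg\xi,p)$ | $\{F^0,U^1,T^1\}$ | $T^0$ | $\{F^1\}$ |
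| (f) neither, $\delta\ne\mathsf f$ | $H(\xi,p)$ | $\{U^0,T^0,U^1,T^1\}$ | $F^0$ | $\{F^1\}$ |

**The recurrences.** The function $\kappa$ is symmetric and does not decrease when its arguments grow. Lemma 15 and induction on $i$ therefore give the following.

- **(a)** $e_{i+1}\ge1+e_i$. Hence $e_i\ge i$.
- **(b)** $e_{i+1}\ge1+d_i+e_i\ge 2+e_i$. Hence $e_i\ge2i-1$.
- **(c), (f)** $d_{i+1},e_{i+1}\ge1+d_i+e_i$. Hence $d_i,e_i\ge2^i-1$.
- **(d)** $d_{i+1}\ge1+\min(d_i,e_i)$ and $e_{i+1}\ge1+d_i+e_i$. Hence $d_i\ge i$ and $e_i\ge i(i+1)/2$.
- **(e)** $d_{i+1}\ge1+e_i$ and $e_{i+1}\ge1+d_i+e_i$. Hence $d_i\ge\mathrm{Fib}_{i+2}-1$ and $e_i\ge\mathrm{Fib}_{i+3}-2$.

**Conclusion.** Let $\psi$ translate $\varphi_m$ correctly on $\mathcal C_m$. Let $\Gamma$ list the outermost modal subformulas of $\psi$ whose agent is $a_m$, and let $\rho$ be the only vertex of $V_{m+1}$. In the edges $\{\rho,x\}$ with $x\in V_m$, every other outermost modal subformula is constant, since it is either evaluated at $\rho$ or belongs to a dead agent. So the truth of $\psi$ in $\{\rho,x\}$ depends only on the $\equiv_\Gamma$-class of $x$.

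By $(\dagger)$, the list $\Gamma$ separates $Z_{m+1}$ from $M_{m+1}\cup\{y_{m+1}\}$. Hence $\|\psi\|\ge\|\Gamma\|\ge e_{m+1}-1$, which in each case is at least the entry claimed. ∎

We return to the translation $\sharp$ of [8, Theorem 18]. Writing the atom $a$ for the equivalent formula $\widehat K_a\top$, it is given by
$$a^{\bowtie}=\top,\qquad p_a^{\bowtie}=a,\qquad(\neg\varphi)^{\bowtie}=\varphi^{\bowtie},\qquad(\neg\varphi)^\sharp=\varphi^{\bowtie}\wedge\neg\varphi^\sharp,$$
where $\sharp$ fixes atoms, and both maps commute with $\wedge$ and $\widehat D_B$.

**Corollary 17.** *For the semantics of [8] with $|A|\ge3$, the shortest translations of formulas of length at most $n$ have worst-case length $\Theta(n^2)$. For $\varphi_m=\neg\widehat K_{a_m}\cdots\neg\widehat K_{a_1}p_0$, no translation has fewer modalities than $\varphi_m^\sharp$.*

*Proof.* The map $\bowtie$ has linear growth, and $\sharp$ inserts one guard per negation, so $\varphi^\sharp$ has length $O(n^2)$. We have $\|\varphi_i^\sharp\|=i+1+\|\varphi_{i-1}^\sharp\|$, so $\|\varphi_m^\sharp\|=m(m+3)/2$. This equals the lower bound from case (d), and $\varphi_m$ has length $2m+1$. ∎

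The example in the introduction is the case $m=2$.

**Corollary 18.** *Let $|A|\ge3$. A stable semantics with $\delta\ne\mathsf f$ has polynomially bounded cost iff the definability of every formula in every facet is independent of the valuation. Otherwise its cost is exponential.*

*Proof.* By Theorem 10, it suffices to show that this independence is equivalent to blindness. Blindness implies it by induction on formulas. Conversely, as in Lemma 16, a connective that is not blind has an input whose change from $\mathsf t$ to $\mathsf f$ affects definability, for some fixed values of the other inputs. On a single edge colored $a,b$, substitute $p_a$ for that input, and use $p_b,\neg p_b,p_c$ for the others. The definability of the resulting formula depends on the valuation of $p_a$. ∎

**Remark 19.** The third agent is needed for the quadratic bound. Suppose $A=\{a,b\}$ and all groups are non-empty. A facet sharing a vertex with an edge is then itself an edge, so $\widehat K_ab$ is equivalent to $a\wedge b$. By induction, every guard $\varphi^{\bowtie}$ of [8] is equivalent to a conjunction of global atoms, and the translation needs no extra modalities.

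## 6 Discussion and conclusion

For truth-table semantics with at least three agents, we found the following.

- Stability alone does not single out the semantics of [8]. Eleven others for the same language are also stable.
- Among the four of these twelve that leave $\widehat K_ap_b$ undefined when $a$ knows $b$ to be dead, the semantics of [8] is the only one with a subexponential translation.
- Its cost is exactly $m(m+3)/2$. Adding blind connectives that preserve stability does not change this. Adding a single one that is not blind raises the cost to $2^{m+1}-2$, the maximum for a stable semantics.

This gives a reason to prefer weak Kleene conjunction that does not depend on intuitions about dead agents. With that conjunction, definability is a property of the colored complex alone, so a guard never needs guards of its own.

Our coherence condition plays a role similar to local monotonicity in [3], but the source of the blow-up is different. There, the target language lacks a connective. Here it has all connectives, and the obstacle is that a two-valued modality passes on one bit where a three-valued modality passes on one of three values.

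Two features of our measure should be kept in mind. First, we count occurrences. If equal subformulas may be shared, the first construction in Proposition 11 needs at most $2m$ distinct modal subformulas. Second, Boolean connectives are free. Our lower bounds therefore also bound length, but we claim an upper bound on length only in Corollary 17.

We leave three questions open. The first is the exact cost when the target has only $\neg$ and $\wedge$. The second is which growth rates occur with more than three truth values, for instance when the value of an undefined formula records who has crashed. The third is whether shorter translations exist on the complexes generated by a fixed synchronous protocol.
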